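# The minimax cost of Speckman's ridge estimator in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Speckman's partial residual method is usually preferred to the partial spline for its smaller bias, and a ridge penalty is added when the covariates are collinear. We determine what this preference can cost. The setting is a Gaussian partially linear model with fixed covariates, equally spaced knots, a cubic smoothing spline and a bound on $\int (f'')^2$. For a linear combination of the coefficients, we divide the maximal risk of the best-tuned Speckman ridge estimator by the minimax linear risk, and take the worst case over combinations and normalized designs. With one covariate this ratio is asymptotic to $\frac16\log n$. With two or more it has exact order $n^{1/2}$, with an explicit constant, if the coefficients are unrestricted, and exact order $n^{1/3}$ if they lie in a fixed ball. No data-driven tuning removes these polynomial losses. They occur on sequences of designs for which a partial spline with fixed tuning parameters is root-$n$ consistent.

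**Keywords** Partially linear model · Speckman estimator · Ridge regression · Smoothing spline · Minimax risk · Concurvity

## 1 Introduction

Consider the partially linear regression model

$$y_i=\mathbf x_i'\boldsymbol\beta+f(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with fixed covariates $\mathbf x_i\in\mathbb R^p$, knots $t_1<\dots<t_n$ in $[0,1]$, an unknown smooth function $f$ and independent $\mathcal N(0,\sigma^2)$ errors. In matrix notation,

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol f+\boldsymbol\varepsilon. \tag{2}$$

There are two standard ways to estimate $\boldsymbol\beta$ with a smoothing spline. The partial spline of Engle et al. (1986) minimizes a penalized sum of squares. Rice (1986) showed that its bias can dominate its standard error when the smoothing parameter is tuned for $f$. Speckman (1988) and Robinson (1988) instead remove a smooth from $\mathbf y$ and from $\mathbf X$, and regress residuals on residuals. Spline versions were studied by Chen and Shiau (1994) and Eubank et al. (1998), and Dupont et al. (2022) use a related device against spatial confounding. The asymptotic theory supporting the second method assumes that the covariates have a nondegenerate component which is not a smooth function of $t$.

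Yüzbaşı et al. (2020) adopt Speckman's method for ill-conditioned designs. They add a ridge penalty, derived from a constraint $\boldsymbol\beta'\boldsymbol\beta\le\phi^2$, and build pretest and shrinkage estimators on the result, in the manner of Ahmed et al. (2007). In model (1), however, a combination of covariates can also be nearly a smooth function of $t$. This form of collinearity is called concurvity (Buja et al. 1989), and the assumption above excludes its severe forms. We therefore ask: *can the Speckman ridge estimator be tuned so that, whatever the design, its maximal risk is within a constant factor of the minimax risk?*

For the partial spline the answer is yes. Penalized least squares is minimax linear for linear functionals (Li 1982); see Heckman (1988) for minimax estimation in model (1), and Armstrong et al. (2020) for regularized regression in general. The loss from using one fixed wrong weight matrix is given by the Kantorovich inequality (Watson 1955; Bloomfield and Watson 1975). That inequality does not settle our question, because here the weights are tuned after the design, and possibly the response, has been seen. Recent minimax analyses by McGrath and Mukherjee (2022) and Hu and Simchi-Levi (2026) concern random designs in which the difficulty comes from estimating the nuisance functions. We know of no earlier comparison of the best-tuned Speckman estimator with the minimax risk over all designs.

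We show that the answer is no, and find the exact order of the loss for equally spaced knots and $\int(f'')^2\le C^2$. With two covariates, a coefficient can be estimable at rate $n^{-1/2}$ while Speckman's estimator attains only $n^{-1/4}$, however it is tuned. If $\boldsymbol\beta$ lies in a fixed ball, the ridge penalty improves this to $n^{-1/3}$ and no further. These are worst-case results, and the least favourable designs and parameters change with $n$.

The estimators are defined in Sect. 2. Section 3 gives the minimax benchmark and finite-sample upper bounds. The asymptotic results are in Sect. 4, and a least favourable design is described in Sect. 5. Section 6 concludes. Proofs are in the Appendix.

## 2 Full model estimation

Let $\mathbf K$ be the penalty matrix of the cubic smoothing spline. Thus $\boldsymbol f'\mathbf K\boldsymbol f$ is the minimum of $\int(f'')^2$ over functions taking the values $\boldsymbol f$ at the knots (Green and Silverman 1994, Chap. 2). The null space of $\mathbf K$ consists of the linear functions of $t$. Write $0<\kappa_1\le\dots\le\kappa_{n-2}$ for its other eigenvalues, and $\mathbf E=(\mathbf e_1,\dots,\mathbf e_{n-2})$ for corresponding orthonormal eigenvectors. We always assume that $\mathbf E'\mathbf X$ has rank $p$.

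For $\lambda>0$ the smoother is $\mathbf S_\lambda=(\mathbf I+\lambda\mathbf K)^{-1}$. The residual operator $\mathbf A_\lambda=\mathbf I-\mathbf S_\lambda$ vanishes on linear functions and satisfies

$$\mathbf A_\lambda\mathbf e_j=a_j\mathbf e_j,\qquad a_j=\frac{\lambda\kappa_j}{1+\lambda\kappa_j}.$$

### 2.1 Partial spline and Speckman ridge strategies

With ridge parameter $k\ge0$, the partial spline estimator and the full model estimator of Yüzbaşı et al. (2020) are

$$\begin{aligned}
\widehat{\boldsymbol\beta}^{\rm P}(\lambda,k)&=(\mathbf X'\mathbf A_\lambda\mathbf X+k\mathbf I)^{-1}\mathbf X'\mathbf A_\lambda\mathbf y,\\
\widehat{\boldsymbol\beta}^{\rm FM}(\lambda,k)&=(\mathbf X'\mathbf A_\lambda^2\mathbf X+k\mathbf I)^{-1}\mathbf X'\mathbf A_\lambda^2\mathbf y .
\end{aligned} \tag{3}$$

Speckman's estimator is $\widehat{\boldsymbol\beta}^{\rm FM}(\lambda,0)$.

Suppose that the first $p_1$ coefficients are main effects and the rest are nuisance effects. The sub-model estimator $\widehat{\boldsymbol\beta}^{\rm SM}$ applies the second formula in (3) to the first $p_1$ columns alone. The pretest, Stein and positive-part Stein estimators of the main effects are affine combinations of $\widehat{\boldsymbol\beta}^{\rm SM}$ and the first block of $\widehat{\boldsymbol\beta}^{\rm FM}$, computed with the same $(\lambda,k)$. Their weights depend on a test statistic whose form will not matter.

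## 3 Minimax risk and efficiency bounds

Fix $0<C<\infty$ and $0<\phi\le\infty$, and let

$$\Theta=\Big\{(\boldsymbol\beta,f):\ \|\boldsymbol\beta\|\le\phi,\ \int(f'')^2\le C^2\Big\},\qquad \lambda_0=\frac{\sigma^2}{C^2},\qquad k_0=\frac{\sigma^2}{\phi^2}.$$

For $\mathbf c\ne\mathbf 0$, the maximal risk of an estimator $\delta$ of $\mathbf c'\boldsymbol\beta$ is $R(\delta)=\sup_\Theta{\rm E}(\delta-\mathbf c'\boldsymbol\beta)^2$. Let $R^*$ be its infimum over linear estimators. Since $\Theta$ is convex and symmetric, the infimum over all estimators lies between $0.8R^*$ and $R^*$ (Donoho 1994). Our statements about orders therefore hold for either benchmark.

The next proposition is a version of the known minimax property cited in Sect. 1.

**Proposition 1** *Let $B^*=\sigma^2\mathbf c'(\mathbf X'\mathbf A_{\lambda_0}\mathbf X+k_0\mathbf I)^{-1}\mathbf c$. Then $B^*\le R^*\le2B^*$, with $R^*=B^*$ if $\phi=\infty$. Moreover,*

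$$R\big(\mathbf c'\widehat{\boldsymbol\beta}^{\rm P}(\lambda,k)\big)\le 2DR^*,$$

*where $D$ is the ratio of the largest to the smallest of $1$, $\lambda/\lambda_0$ and $k/k_0$. If $\phi=\infty$, take $k=0$ and omit the last number.*

*Proof* See Appendix. □

So a partial spline with fixed $\lambda$ and $k$ is minimax up to a constant that depends on neither $n$ nor the design. To measure Speckman's method against the same benchmark, define

$${\rm Ineff}(\mathbf X,\mathbf c)=\inf_{\lambda>0,\;k\ge0}\frac{R\big(\mathbf c'\widehat{\boldsymbol\beta}^{\rm FM}(\lambda,k)\big)}{R^*}.$$

The tuning here may use $\mathbf X$, $\mathbf c$, $\sigma$, $C$ and $\phi$. When $\phi=\infty$, only $k=0$ gives a finite maximal risk.

Put

$$v_j=1+\frac{C^2}{\sigma^2\kappa_j},\qquad N=v_1,\qquad g(x)=\frac{(1+x)^2}{4x}.$$

Let $\Gamma$ be the largest eigenvalue of $(\mathbf X'\mathbf A_{\lambda_0}\mathbf X)^{-1}\mathbf X'\mathbf X$. For $\phi=\infty$ it is the largest factor by which ignorance of $f$ inflates the minimax linear risk, so it measures concurvity. We write $\preceq$ for the positive semidefinite order.

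**Theorem 1** *The following bounds hold for all distinct knots and all $\mathbf X$ and $\mathbf c$.*

(a) *If $\phi=\infty$, then ${\rm Ineff}\le g\big(g(\sqrt N)\big)$. The choice $\lambda=(1+\sqrt N)\lambda_0$ satisfies this bound.*

(b) *If $\phi=\infty$, then ${\rm Ineff}\le(1+\sqrt\Gamma)/2$. The choice $\lambda=(1+\sqrt\Gamma)\lambda_0$ satisfies this bound.*

(c) *If $\phi<\infty$ and $\mathbf X'\mathbf X\preceq n\mathbf I$, then ${\rm Ineff}\le4\tau$, where $\tau=\max\{1,(n\phi^2/\sigma^2)^{1/3}\}$. The choice $\lambda=(1+\tau)\lambda_0$, $k=\tau k_0$ satisfies this bound.*

*Proof* See Appendix. □

Part (b) shows why no loss of rate appears in the classical theory. If $\mathbf X'\mathbf X=O(n)$ and $\mathbf X'\mathbf A_{\lambda_0}\mathbf X/n$ has a positive definite limit, then $\Gamma$ stays bounded.

## 4 Asymptotic analysis

From now on we impose two conditions:

(i) the knots are $t_i=(i-\frac12)/n$;

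(ii) $\sigma$, $C$ and $\phi$ stay fixed as $n\to\infty$.

Then $N\asymp n$, by Lemma 1 in the Appendix. The worst-case inefficiency with $p$ covariates is

$$\Lambda_n(p,\phi)=\sup\big\{{\rm Ineff}(\mathbf X,\mathbf c):\ \mathbf X'\mathbf X\preceq n\mathbf I_p,\ \mathbf c\neq\mathbf 0\big\}.$$

The normalization fixes the scale on which $\phi$ is measured. It has no effect when $\phi=\infty$.

**Theorem 2** *Under* (i) *and* (ii),

(a) $\Lambda_n(1,\phi)\sim\frac16\log n$ *for every $0<\phi\le\infty$;*

(b) $\Lambda_n(p,\infty)\sim\sqrt N/16\asymp n^{1/2}$*, uniformly in $2\le p\le n-4$;*

(c) $\Lambda_n(p,\phi)\asymp n^{1/3}$ *for every $\phi<\infty$, uniformly in $2\le p\le n-4$.*

*Proof* See Appendix. □

### 4.1 Data-driven tuning, pretest and shrinkage

In practice $\lambda$ and $k$ are chosen from the data, for example by generalized cross-validation. A suitable data-driven choice removes the logarithmic loss. No choice removes the polynomial losses, even one that knows the true parameters.

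**Theorem 3** (a) *If $p=1$, there is a measurable $\widehat\lambda\ge\lambda_0$ such that $\widehat\beta^{\rm FM}(\widehat\lambda,k_0)=\widehat\beta^{\rm P}(\lambda_0,k_0)$ for every $\mathbf y$.*

(b) *Assume* (i), (ii) *and $2\le p\le n-4$. For each row of Table 1 there are a constant $d>0$ and sequences of designs, unit vectors $\mathbf c$ and parameters $(\boldsymbol\beta,f)\in\Theta$ with the listed properties, such that*

$${\rm P}\Big(\inf_{\lambda>0,\;k\ge0}\big|\mathbf c'\widehat{\boldsymbol\beta}^{\rm FM}(\lambda,k)-\mathbf c'\boldsymbol\beta\big|\ge d\,r_n\Big)\to1 .$$

(c) *If $p_1\ge2$, these sequences can be chosen so that $\mathbf c$ involves only main effects, the nuisance effects are zero, and* (b) *also holds for the sub-model, pretest, Stein and positive-part Stein estimators.*

**Table 1** Minimax error and a lower bound on the error of the Speckman ridge estimator

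| $\phi$ | Design | $\sqrt{R^*}$ | $r_n$ |
|---|---|---|---|
| $\infty$ | $\mathbf X'\mathbf X=n\mathbf I$ | $O(n^{-1/2})$ | $n^{-1/4}$ |
| finite | $\mathbf X'\mathbf X=n\mathbf I$ | $O(n^{-1/2})$ | $n^{-1/3}$ |
| finite | $\mathbf X'\mathbf X\preceq n\mathbf I$ | $O(n^{-1/6})$ | $1$ |

*Proof* See Appendix. □

We note three consequences.

(i) By Theorem 1, each $r_n$ is the largest order compatible with the stated order of $R^*$. In particular, for finite $\phi$ and normalized designs, the Speckman ridge estimator can be made uniformly consistent whenever $R^*=o(n^{-1/3})$. It can be inconsistent under every tuning when $R^*=O(n^{-1/3})$.

(ii) The ridge penalty and $\Theta$ are invariant under rotations of $\boldsymbol\beta$. Hence $\mathbf c'\boldsymbol\beta$ may be taken to be a single regression coefficient.

(iii) In the first two rows $\mathbf X'\mathbf X$ has condition number one, so the usual collinearity diagnostic gives no warning.

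### 4.2 Other degrees of smoothness

One may object that Speckman's method is meant to exploit more smoothness than the penalty assumes. Replace the constraint on $f$ by

$$\boldsymbol f'(n\mathbf K)^r\boldsymbol f\le nC^2. \tag{4}$$

This is a discrete Sobolev ball of order $2r$, and $r=1$ is the case treated so far. Let $\Lambda_n^{(r)}(p)$ be the worst-case inefficiency under (4) with $\phi=\infty$.

**Theorem 4** *Assume* (i) *and* (ii)*, and fix $r>1/4$. Uniformly in $2\le p\le n-4$,*

$$\Lambda_n^{(r)}(p)\asymp n^{\,1-\min(r/2,\;2/r)} .$$

*For $r=2$ the inefficiency is at most $9/8$, for every $n$ and every design.*

*Proof* See Appendix. □

In this range, Speckman's estimator is nearly minimax over all designs at exactly one degree of smoothness. This contrasts with function estimation, where a well-tuned penalty of too high an order loses nothing in rate (Natterer 1984).

## 5 A least favourable design

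Write $\lambda=(1+\tau)\lambda_0$ with $\tau>-1$. Then

$$a_j=\frac{1+\tau}{\tau+v_j},\qquad \omega_j:=v_ja_j^2=\frac{(1+\tau)^2v_j}{(\tau+v_j)^2}. \tag{5}$$

For $\phi=\infty$, the minimax linear estimator gives frequency $j$ the weight $1/v_j$, while Speckman's gives it $a_j^2$. Their ratio $\omega_j$ should be constant. For $\tau>0$ it is instead a bump of fixed width on the scale $\log v_j$, centred at $\log\tau$. Tuning only moves the bump, and two covariates can need it in different places.

Choose an index $l$ with $v_l\to\infty$, and put $b=\sqrt{v_l}$. Let $m$ be the first index with $v_m\le b$, and let $h=n-2$. By Lemma 1, $v_m\sim v_{m+1}\sim b$ and $v_h\to1$, so $l<m<m+1<h$ for large $n$. Take the first two columns of $\mathbf X$ to be

$$\mathbf w_1=\frac{\sqrt n}{\gamma_1}(\mathbf e_h+2\mathbf e_m),\qquad \mathbf w_2=\frac{\sqrt n}{\gamma_2}(b\,\mathbf e_l+2\mathbf e_{m+1}), \tag{6}$$

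where $\gamma_2=\sqrt{b^2+4}$ and $\gamma_1$ is either $\sqrt5$ or $\gamma_2$. Any further columns are $\sqrt n\,\mathbf e_j$, with distinct unused indices $j$. Then $\mathbf X'\mathbf X\preceq n\mathbf I$, with equality if $\gamma_1=\sqrt5$. The target is $\mathbf c_0'\boldsymbol\beta=\beta_1/\gamma_1+\beta_2/\gamma_2$.

The useful information on $\beta_1$ is at the high frequency $h$, and that on $\beta_2$ is at the low frequency $l$. Both covariates also have a component at a middle frequency, where $f$ can cause a large bias. A large $\lambda$ exposes $\widehat\beta_1$ to this bias, and a small $\lambda$ exposes $\widehat\beta_2$.

**Proposition 2** *For the design* (6) *and $\mathbf c=\mathbf c_0$, we have $R^*\le\sigma^2(1+v_h)/n$. Put $\eta_j=\mathbf e_j'(\boldsymbol f+\boldsymbol\varepsilon)$. Then Speckman's estimator satisfies*

$$\begin{aligned}
\sqrt n\,(\widehat\beta_1-\beta_1)/\gamma_1&=(1-q_1)\,\eta_h+q_1\eta_m/2,\\
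\sqrt n\,(\widehat\beta_2-\beta_2)/\gamma_2&=(1-q_2)\,\eta_l/b+q_2\eta_{m+1}/2,
\end{aligned} \tag{7}$$

*with numbers $q_i=q_i(\lambda)\in(0,1)$ such that $q_1^2+q_2^2\ge\frac12$ for every $\lambda>0$.*

*Proof* See Appendix. □

This design also reverses the usual ordering of the sub-model and the full model. Take $l=1$ and $\gamma_1=\sqrt5$. Let $\mathbf w_1,\mathbf w_2$ carry the main effects, and use $\sqrt n\,\mathbf e_m$ and $\sqrt n\,\mathbf e_{m+1}$ as nuisance columns with zero coefficients. The four columns span an invariant subspace of $\mathbf A_\lambda$, so the full model estimator with $k=0$ is ordinary least squares. It satisfies (7) with $q_1=q_2=0$, and its maximal risk is $\sigma^2(1+v_h)/n$. The *correct* sub-model has maximal risk at least of order $n^{-1/2}$ for every $\lambda$, by (11) below.

The loss grows slowly at first. Take $\sigma=1$ and $C^2=32\pi^4$, the roughness of the test function $0.5\sin(4\pi t)$ in Yüzbaşı et al. (2020). With the classical approximation $n\kappa_1\approx4.73^4$, the bound in Theorem 1(a) is about $2.2$ at $n=100$ and about $16$ at $n=10^4$.

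## 6 Conclusion

Over the smoothness class that defines the cubic spline, Speckman's bias correction has a cost that tuning cannot remove once there are two covariates. For equally spaced knots, the worst-case loss in mean squared error is a factor of order $n^{1/2}$. A ridge penalty reduces it to $n^{1/3}$ when the coefficients are bounded, and pretesting or Stein shrinkage does not reduce it further when there are at least two main effects. The partial spline loses only a constant factor.

The polynomial loss requires strong concurvity. For unrestricted coefficients, Theorem 1(b) bounds the loss through $\Gamma$, which can be computed from the design once $C/\sigma$ is specified. We have not determined the constant in Theorem 2(c).

## Appendix

We first give three lemmas. Let $\mathbf V={\rm diag}(v_j)$ and $\mathbf Z=\mathbf V^{-1/2}\mathbf E'\mathbf X$, so that $\mathbf Z'\mathbf Z=\mathbf X'\mathbf A_{\lambda_0}\mathbf X$. Every $\mathbf Z$ of rank $p$ arises from a design, namely $\mathbf X=\mathbf E\mathbf V^{1/2}\mathbf Z$.

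**Lemma 1** *For equally spaced knots, $\kappa_1\asymp1/n$ and $\kappa_{n-2}\gtrsim n^3$. Suppose that $nx_n\to\infty$ and $x_n=o(n^3)$, and let $j_n$ be the first index with $\kappa_j\ge x_n$. Then $\kappa_{j_n+i}\sim x_n$ for each fixed integer $i$.*

*Proof* Let $\boldsymbol\Delta$ be the $(n-2)\times n$ second difference matrix. Let $\mathbf T$ be the tridiagonal matrix of order $n-2$ with rows $(-1,2,-1)$. Then $\mathbf K=n^3\boldsymbol\Delta'(\mathbf I-\mathbf T/6)^{-1}\boldsymbol\Delta$. Hence the $\kappa_j$ are the eigenvalues of

$$n^3(\mathbf I-\mathbf T/6)^{-1/2}\boldsymbol\Delta\boldsymbol\Delta'(\mathbf I-\mathbf T/6)^{-1/2}.$$

Now $\boldsymbol\Delta\boldsymbol\Delta'-\mathbf T^2={\rm diag}(1,0,\dots,0,1)$, and $\mathbf T$ has eigenvalues $\nu_j=4\sin^2\{j\pi/(2n-2)\}$. Put $\mu_j=n^3\nu_j^2/(1-\nu_j/6)$. Weyl's inequalities give $\mu_j\le\kappa_j$ for all $j$, and $\kappa_j\le\mu_{j+2}$ for $j\le n-4$.

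We have $\mu_j\asymp j^4/n$ uniformly in $j$, and $\mu_j\sim\pi^4j^4/n$ when $j=o(n)$. This proves the first two claims, and shows that $j_n\to\infty$ and $j_n=o(n)$. Therefore $\kappa_{j_n+i}\sim\pi^4j_n^4/n$ for each fixed $i$. The last claim follows because $\kappa_{j_n-1}<x_n\le\kappa_{j_n}$. □

**Lemma 2** *A linear estimator $\boldsymbol\ell'\mathbf y$ has infinite maximal risk unless $\boldsymbol\ell=\mathbf E\mathbf E'\boldsymbol\ell$. In that case put $\mathbf u=\mathbf V^{1/2}\mathbf E'\boldsymbol\ell$ and, with $\infty\cdot0=0$,*

$$B=\sigma^2\|\mathbf u\|^2+\phi^2\|\mathbf Z'\mathbf u-\mathbf c\|^2 .$$

*Then $B\le R(\boldsymbol\ell'\mathbf y)\le2B$, and $R(\boldsymbol\ell'\mathbf y)=B$ if $\mathbf Z'\mathbf u=\mathbf c$. For the estimators* (3),

$$B=\mathbf c'\mathbf J^{-1}\big(\sigma^2\mathbf Z'\boldsymbol\Omega^2\mathbf Z+\phi^2k^2\mathbf I\big)\mathbf J^{-1}\mathbf c,\qquad \mathbf J=\mathbf Z'\boldsymbol\Omega\mathbf Z+k\mathbf I, \tag{8}$$

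*where $\boldsymbol\Omega={\rm diag}(v_ja_j)$ for $\widehat{\boldsymbol\beta}^{\rm P}$ and $\boldsymbol\Omega={\rm diag}(v_ja_j^2)$ for $\widehat{\boldsymbol\beta}^{\rm FM}$.*

*Proof* The bias is $(\mathbf X'\boldsymbol\ell-\mathbf c)'\boldsymbol\beta+\boldsymbol\ell'\boldsymbol f$. The vector $\boldsymbol f$ ranges over $\{\boldsymbol f'\mathbf K\boldsymbol f\le C^2\}$, which contains the null space of $\mathbf K$. This gives the first claim. If $\boldsymbol\ell=\mathbf E\mathbf E'\boldsymbol\ell$, the Cauchy–Schwarz inequality and its case of equality give

$$R(\boldsymbol\ell'\mathbf y)=\sigma^2\|\boldsymbol\ell\|^2+\Big\{\phi\|\mathbf X'\boldsymbol\ell-\mathbf c\|+C\Big(\sum_j(\mathbf e_j'\boldsymbol\ell)^2/\kappa_j\Big)^{1/2}\Big\}^2 .$$

Since $\mathbf X'\boldsymbol\ell=\mathbf Z'\mathbf u$, deleting the cross term in the square leaves $B$. This proves the comparison of $R$ with $B$. For the estimators (3), $\mathbf u=\boldsymbol\Omega\mathbf Z\mathbf J^{-1}\mathbf c$ and $\mathbf Z'\mathbf u-\mathbf c=-k\mathbf J^{-1}\mathbf c$, which gives (8). □

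The third lemma is the matrix Kantorovich inequality.

**Lemma 3** *Suppose that $\mathbf Z'\mathbf Z=\mathbf I$ and $\omega_-\mathbf I\preceq\boldsymbol\Omega\preceq\omega_+\mathbf I$ with $\omega_->0$. Let $\mathbf G=\mathbf Z'\boldsymbol\Omega\mathbf Z$. Then $\mathbf G^{-1}\mathbf Z'\boldsymbol\Omega^2\mathbf Z\mathbf G^{-1}\preceq g(\omega_+/\omega_-)\mathbf I$.*

*Proof* We have $\boldsymbol\Omega^2\preceq(\omega_++\omega_-)\boldsymbol\Omega-\omega_+\omega_-\mathbf I$. So the left side is at most $(\omega_++\omega_-)\mathbf G^{-1}-\omega_+\omega_-\mathbf G^{-2}$. The maximum of $(\omega_++\omega_-)x-\omega_+\omega_-x^2$ over $x$ is $g(\omega_+/\omega_-)$. □

*Proof (Proposition 1)* The quadratic $B$ is minimized at $\mathbf u=\mathbf Z(\mathbf Z'\mathbf Z+k_0\mathbf I)^{-1}\mathbf c$, with value $B^*$. When $\phi=\infty$, this is the minimum under the constraint $\mathbf Z'\mathbf u=\mathbf c$. Lemma 2 gives the claims about $R^*$.

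For the partial spline, $v_ja_j$ lies between $1$ and $\lambda/\lambda_0$, by (5). Let $\omega_+$ and $\omega_-$ be the largest and smallest of the numbers defining $D$. By (8), $B\le\sigma^2\omega_+\mathbf c'\mathbf J^{-1}\mathbf c$. Also $\mathbf J\succeq\omega_-(\mathbf Z'\mathbf Z+k_0\mathbf I)$. Hence $B\le DB^*$, and the maximal risk is at most $2DR^*$. □

*Proof (Theorem 1)* Let $\tau\ge1$. We use (5), the inequality $(\tau+v)^2\ge4\tau v$, and the identity $(1+\tau)^2v-(\tau+v)^2=(v-1)(\tau^2-v)$. They give

$$\omega_j\le g(\tau)\le\tau\ \text{ for all }j,\qquad \omega_j\ge1\ \text{ if }v_j\le\tau^2. \tag{9}$$

In (a) and (b) take $k=0$. A nonsingular linear change of parameters preserves the risks and $\Gamma$, so assume $\mathbf Z'\mathbf Z=\mathbf I$. By (8), it suffices to bound $\mathbf H=\mathbf G^{-1}\mathbf Z'\boldsymbol\Omega^2\mathbf Z\mathbf G^{-1}$.

(a) With $\tau=\sqrt N$, (9) gives $1\le\omega_j\le g(\sqrt N)$ for all $j$. Apply Lemma 3.

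(b) The matrix $\boldsymbol\Omega^{1/2}\mathbf Z\mathbf G^{-1}\mathbf Z'\boldsymbol\Omega^{1/2}$ is an orthogonal projection. Multiplying it by $\mathbf Z'\boldsymbol\Omega^{-1/2}$ on the left and by the transpose on the right gives $\mathbf G^{-1}\preceq\mathbf Z'\boldsymbol\Omega^{-1}\mathbf Z$. Since $v_j\ge1$, we have $1/\omega_j\le(\tau^2+2\tau+v_j)/(1+\tau)^2$. Also $\mathbf Z'\mathbf V\mathbf Z\preceq\mathbf X'\mathbf X\preceq\Gamma\mathbf I$. Therefore

$$\mathbf H\preceq g(\tau)\mathbf G^{-1}\preceq\frac{\tau^2+2\tau+\Gamma}{4\tau}\,\mathbf I .$$

Take $\tau=\sqrt\Gamma\ge1$.

(c) Since $k=\tau k_0$, (8) and (9) give $B\le\sigma^2\tau\,\mathbf c'\mathbf J^{-1}\mathbf c$. Split the sum $\mathbf Z'\mathbf Z=\sum_jv_j^{-1}\mathbf X'\mathbf e_j\mathbf e_j'\mathbf X$ according to whether $v_j\le\tau^2$. Using (9) and $n/\tau^2\le k$, we get

$$\mathbf Z'\mathbf Z\preceq\mathbf Z'\boldsymbol\Omega\mathbf Z+\tau^{-2}\mathbf X'\mathbf X\preceq\mathbf J .$$

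As $k_0\le k$, it follows that $\mathbf Z'\mathbf Z+k_0\mathbf I\preceq2\mathbf J$. Hence $B\le2\tau B^*$, and the maximal risk is at most $4\tau R^*$. □

*Proof (Proposition 2)* The columns involve disjoint sets of eigenvectors, so $\mathbf Z'\mathbf Z$ and $\mathbf X'\mathbf A_\lambda^2\mathbf X$ are diagonal. Since $R^*$ increases with $\phi$, Proposition 1 gives

$$R^*\le\frac{\sigma^2}n\Big\{\Big(\frac1{v_h}+\frac4{v_m}\Big)^{-1}+\Big(1+\frac4{v_{m+1}}\Big)^{-1}\Big\}\le\frac{\sigma^2(v_h+1)}n .$$

Next, $\widehat\beta_i-\beta_i=\mathbf w_i'\mathbf A_\lambda^2(\boldsymbol f+\boldsymbol\varepsilon)/\mathbf w_i'\mathbf A_\lambda^2\mathbf w_i$. This is (7), with

$$q_i=\frac{\alpha_i^2}{1+\alpha_i^2},\qquad\alpha_1=\frac{2a_m}{a_h},\qquad\alpha_2=\frac{2a_{m+1}}{b\,a_l}.$$

Use (5), $v_l=b^2$ and $v_{m+1}\le v_m\le b$. For every $\tau>-1$,

$$\alpha_1+\alpha_2=2\,\frac{\tau+v_h}{\tau+v_m}+2\,\frac{\tau/b+b}{\tau+v_{m+1}}\ge2\,\frac{\tau+b+v_h+\tau/b}{\tau+b}\ge2. \tag{10}$$

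Let $Q(\alpha)=\alpha^4/(1+\alpha^2)^2$, which is increasing for $\alpha\ge0$. By (10), it remains to show that $Q(1+x)+Q(1-x)\ge\frac12$ for $0\le x\le1$. Equality holds at $x=0$. Moreover $Q'(\alpha)=4\{\alpha/(1+\alpha^2)\}^3$ and

$$(1+x)\{1+(1-x)^2\}-(1-x)\{1+(1+x)^2\}=2x^3\ge0 .$$

Thus $Q'(1+x)\ge Q'(1-x)$, and the sum is nondecreasing in $x$. □

*Proof (Theorem 2)* (a) Take $c=1$. Write $z_j$ for the entries of $\mathbf Z$, and put

$$\pi_j=z_j^2/\|\mathbf Z\|^2,\qquad B_0=\sigma^2/\|\mathbf Z\|^2,\qquad u_j=\log v_j,\qquad L=\log N\sim\log n.$$

At $k=0$ the maximal risk is $\rho(\tau)B_0$, where

$$\rho(\tau)=\frac{\sum_j\pi_j\omega_j^2}{(\sum_j\pi_j\omega_j)^2}.$$

Let $\psi(u)=e^u/(1+e^u)^2$ be the logistic density, so that $\int\psi=1$ and $\int\psi^2=\frac16$. For $\tau=e^s$, (5) shows that $\omega_j$ is proportional to $\psi(u_j-s)$.

*Upper bound.* Let $\rho_*=\inf_{\tau>0}\rho(\tau)$ and $I=[-\log L,\,L+\log L]$. Every $u_j$ lies in $[0,L]$, and each logistic tail beyond $\log L$ has mass at most $1/L$. By the definition of $\rho_*$ and the Cauchy–Schwarz inequality,

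$$1-\frac2L\le\int_I\sum_j\pi_j\psi(u_j-s)\,ds\le\rho_*^{-1/2}\int_I\Big\{\sum_j\pi_j\psi^2(u_j-s)\Big\}^{1/2}ds\le\Big(\frac{|I|}{6\rho_*}\Big)^{1/2}.$$

Hence $\rho_*\le(1+o(1))L/6$, uniformly in the design. For finite $\phi$, the maximal risk tends to $\phi^2$ as $k\to\infty$. Since $1/R^*\le1/B^*=1/B_0+1/\phi^2$, in all cases

$${\rm Ineff}\le\min(\rho_*B_0,\phi^2)\,(1/B_0+1/\phi^2)\le\rho_*+1 .$$

*Lower bound.* Fix $0<\epsilon<\frac12$. Consider the intervals $[u_{j+1},u_j]$ contained in $[\epsilon L,(1-\epsilon)L]$. By Lemma 1, their lengths tend to zero uniformly, and their union is an interval $I_\epsilon$ of length $(1-2\epsilon)L-o(1)$. Let $\pi_j$ be proportional to $u_j-u_{j+1}$ for these $j$, and zero otherwise. Scale $\mathbf X=\mathbf E\mathbf V^{1/2}\mathbf Z$ so that $\|\mathbf X\|^2=n$. Then $B_0\le\sigma^2N^{1-\epsilon}/n=O(n^{-\epsilon})$.

Regard $\omega$ in (5) as a function of $u=\log v$. Its logarithmic derivative is $(\tau-v)/(\tau+v)$, which is at most $3$ in absolute value for $v\ge2$. Hence, uniformly in $\tau>-1$,

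$$\rho(\tau)=(1+o(1))\,|I_\epsilon|\int_{I_\epsilon}\omega^2\,du\Big/\Big(\int_{I_\epsilon}\omega\,du\Big)^2 .$$

We claim that $(\int_{I_\epsilon}\omega)^2\le(6+o(1))\int_{I_\epsilon}\omega^2$, uniformly in $\tau$.

For $\tau>0$, substitute the logistic distribution function $\Psi$, for which $\psi=\Psi(1-\Psi)$. The function $w(1-w)$ is concave and symmetric about $\frac12$. So on any interval of $\psi$-mass $x$, the integral of $\psi^2$ is at least

$$\int_0^xw(1-w)\,dw=x^2/2-x^3/3\ge x^2/6 .$$

For $\tau\le0$, the logarithmic derivative lies in $[-3,-1]$. Normalize $\omega$ to equal one at the left end of $I_\epsilon$. Then $\int_{I_\epsilon}\omega\le1$ and $\int_{I_\epsilon}\omega^2\ge(1-e^{-6|I_\epsilon|})/6$. This proves the claim, and so $\rho(\tau)\ge(1-2\epsilon-o(1))L/6$ for all $\tau$.

A ridge penalty multiplies the estimator by some $w\in(0,1]$. By Lemma 2 the maximal risk is then at least

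$$w^2\rho(\tau)B_0+(1-w)^2\phi^2\ge\Big\{\frac1{\rho(\tau)B_0}+\frac1{\phi^2}\Big\}^{-1}.$$

Since $R^*\le B_0$ and $B_0L\to0$, we obtain ${\rm Ineff}\ge(1-2\epsilon-o(1))L/6$. Let $\epsilon\to0$.

(b) Theorem 1(a) gives the upper bound, because $g(x)\sim x/4$ as $x\to\infty$. For the lower bound, use the design (6) with $l=1$, so that $b=\sqrt N$. By Lemma 2 and Proposition 2, for every $\lambda$,

$$R\big(\mathbf c_0'\widehat{\boldsymbol\beta}^{\rm FM}(\lambda,0)\big)\ge\frac{\sigma^2}{4n}(q_1^2v_m+q_2^2v_{m+1})\ge\frac{\sigma^2v_{m+1}}{8n}\sim\frac{\sigma^2\sqrt N}{8n}. \tag{11}$$

Divide by $R^*\le(2+o(1))\sigma^2/n$.

(c) The upper bound is Theorem 1(c). The lower bound follows from the second row of Table 1, whose proof below does not use Theorem 2. □

*Proof (Theorem 3)* (a) Integrating each eigenvalue gives

$$\mathbf A_{\lambda_0}=\int_{\lambda_0}^\infty\mathbf A_\lambda^2\,\frac{\lambda_0}{\lambda^2}\,d\lambda ,$$

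and $\lambda_0\lambda^{-2}d\lambda$ is a probability measure on $[\lambda_0,\infty)$. For $p=1$ it follows that

$$\int_{\lambda_0}^\infty\big\{\widehat\beta^{\rm FM}(\lambda,k_0)-\widehat\beta^{\rm P}(\lambda_0,k_0)\big\}\,(\mathbf X'\mathbf A_\lambda^2\mathbf X+k_0)\,\frac{\lambda_0}{\lambda^2}\,d\lambda=0 .$$

The difference in braces is continuous in $\lambda$, and the other factors are positive. So the difference has a zero. Its smallest zero $\widehat\lambda$ in $[\lambda_0,\infty)$ is a measurable function of $\mathbf y$.

(b) Use the design (6). Take $\beta_1=\beta_2=\beta_*>0$, let the other coefficients be zero, and put

$$\boldsymbol f=-F(\mathbf e_m+\mathbf e_{m+1}),\qquad F=\frac C{\sqrt{2\kappa_{m+1}}}\sim\sigma\sqrt{b/2}.$$

Then $\boldsymbol f'\mathbf K\boldsymbol f\le C^2$. Let $\xi$ be the largest of $|\mathbf e_j'\boldsymbol\varepsilon|$ over $j\in\{l,m,m+1,h\}$. Its law does not depend on $n$.

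Since $\mathbf X'\mathbf A_\lambda^2\mathbf X$ is diagonal, $\widehat\beta_i^{\rm FM}(\lambda,k)=s_i\widehat\beta_i^{\rm FM}(\lambda,0)$ for some $s_i\in(0,1]$. By (7), for $i=1,2$,

$$\frac{\beta_i-\widehat\beta_i^{\rm FM}(\lambda,k)}{\gamma_i}\ge(1-s_i)\frac{\beta_*}{\gamma_i}+s_i\frac{q_iF}{2\sqrt n}-\frac\xi{\sqrt n}\ge\min\Big(\frac{\beta_*}{\gamma_2},\frac{q_iF}{2\sqrt n}\Big)-\frac\xi{\sqrt n}.$$

By Proposition 2, at least one $q_i$ is at least $\frac12$. Adding the two inequalities gives, for all $(\lambda,k)$ simultaneously,

$$\mathbf c_0'\boldsymbol\beta-\mathbf c_0'\widehat{\boldsymbol\beta}^{\rm FM}(\lambda,k)\ge\min\Big(\frac{\beta_*}{\gamma_2},\frac F{4\sqrt n}\Big)-\frac{2\xi}{\sqrt n}. \tag{12}$$

Let $\mathbf c=\mathbf c_0/\|\mathbf c_0\|$, and recall that $R^*=O(1/n)$ for the target $\mathbf c_0'\boldsymbol\beta$.

For the first row, take $l=1$, $\gamma_1=\sqrt5$ and $\beta_*=n^{1/4}$. Then $b\asymp n^{1/2}$ and $\|\mathbf c_0\|\asymp1$. The minimum in (12) is of order $n^{-1/4}$.

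For the second row, let $l$ be the first index with $v_l\le n^{2/3}$, and take $\gamma_1=\sqrt5$ and $\beta_*=\phi/\sqrt2$. Then $b\sim n^{1/3}$ by Lemma 1, and $\|\mathbf c_0\|\asymp1$. The minimum is of order $n^{-1/3}$.

For the third row, make the same choices except that $\gamma_1=\gamma_2$. The minimum is unchanged, but now $\|\mathbf c_0\|\asymp n^{-1/3}$. Dividing by $\|\mathbf c_0\|$ gives $r_n=1$ and $\sqrt{R^*}=O(n^{-1/6})$.

In each case the last term of (12) is $O_{\rm P}(n^{-1/2})$, which is negligible compared with the minimum.

(c) In these designs only the first two coordinates of $\mathbf c$ and $\boldsymbol\beta$ are nonzero. Since $\mathbf X'\mathbf A_\lambda^2\mathbf X$ is diagonal, $\widehat{\boldsymbol\beta}^{\rm SM}$ equals the first block of $\widehat{\boldsymbol\beta}^{\rm FM}$. So does every affine combination of the two. □

*Proof (Theorem 4)* Put $\kappa_*=n^{-1}(nC^2/\sigma^2)^{1/r}$, $\zeta_j=\kappa_j/\kappa_*$ and $\theta=\lambda\kappa_*$. The proof of Lemma 2 applies to the class (4), with $v_j=1+\zeta_j^{-r}$. As before, it gives $R^*=\sigma^2\mathbf c'(\mathbf Z'\mathbf Z)^{-1}\mathbf c$. By Lemma 1 and $r>\frac14$, we have $\zeta_1\asymp n^{-1/r}$ and $\zeta_{n-2}\to\infty$. Also

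$$\omega_j=v_ja_j^2\asymp\max(1,\zeta_j^{-r})\,\min(1,\theta\zeta_j)^2. \tag{13}$$

Let $M=n^{1-\min(r/2,2/r)}$.

*Upper bound.* Take $\theta=\theta_*=\zeta_1^{r/2-1}$ if $r<2$, and $\theta=1$ if $r\ge2$. In both cases (13) gives $1\lesssim\omega_j\lesssim M$ for all $j$, and Lemma 3 applies. If $r=2$, then exactly

$$\omega_j=\frac{1+\zeta_j^2}{(1+\zeta_j)^2}\in[\tfrac12,1],$$

and $g(2)=9/8$.

*Lower bound.* The case $r=2$ is trivial. For the other cases, consider a column of $\mathbf Z$ with entry $1$ in position $i$, entry $M^{-1/2}$ in position $j$, and zeros elsewhere. Put $W=\omega_j/\omega_i$. If the other columns have disjoint supports, the ratio of maximal to minimax risk for its coefficient is

$$\Big(1+\frac1M\Big)\frac{1+W^2/M}{(1+W/M)^2}\ge M\Big(\frac W{M+W}\Big)^2. \tag{14}$$

This is $\gtrsim M$ whenever $W\gtrsim M$. As a function of $\lambda$, $W$ increases if $\kappa_j<\kappa_i$ and decreases if $\kappa_j>\kappa_i$.

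If $r>2$, take $j=1$ and choose $i$ with $\zeta_i\sim1$, by Lemma 1. For every $\lambda$, $W$ is at least its limit as $\lambda\to0$, which is $v_1\kappa_1^2/(v_i\kappa_i^2)\asymp M$. Take this column's coefficient as the target.

If $r<2$, then $n\kappa_*/\theta_*\asymp n^{1/2}$, so Lemma 1 provides $m$ with $\zeta_m\sim\zeta_{m+1}\sim1/\theta_*$. Use two columns, with $(i,j)=(n-2,m)$ and $(i,j)=(1,m+1)$. At $\theta=\theta_*$ both have $W\asymp M$, by (13). By monotonicity, the first has $W\gtrsim M$ for all $\theta\ge\theta_*$, and the second for all $\theta\le\theta_*$. Take the sum of the two coefficients as the target. Its risk ratio is the average of the two ratios (14), and so is $\gtrsim M$ for every $\lambda$.

In both cases, complete $\mathbf Z$ with unused coordinate vectors and rescale the design. □
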